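# A Worst-Case Ackermann Lower Bound for Parameter Estimation from Short-Time Mean Response Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many derivatives at time zero of a linear response operator are needed to determine the parameters of an Itô diffusion. We consider stochastic turbulence models with an energy-conserving, divergence-free quadratic nonlinearity, nondegenerate additive noise and standard Gaussian equilibrium. The forcing is constant in space and all $n$ coordinates are observed. In every dimension, finitely many derivatives of the mean response determine all the others. We show that, in the worst case, this number grows at least like the Ackermann function of a positive power of $n$, so it has no primitive recursive bound. The examples have bounded coefficients and a single unknown parameter, which the mean response does determine. In the same examples, fitting the mean response and its first derivative at positive times requires an Ackermannian number of digits. For nonlinearities of any fixed degree $p\ge2$, these lower bounds hold even if all polynomial observables of degree less than $p$ are used. One derivative suffices once all observables of degree at most $p$ are allowed.

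## 1 Introduction

Many parameters of a stochastic model leave no trace in its equilibrium density, and they have to be inferred from two-time statistics. Harlim, Li and Zhang [1] proposed to use the linear response operator $k_A(t)$ of an observable $A$ for this purpose. They replace the operator by finitely many *essential statistics*. In the basic form of their method, these are the derivatives $M_j=k_A^{(j)}(0)$, $0\le j\le 2m-1$. The method is consistent if matching these numbers returns the true parameters.

In the examples of [1], a very small $m$ extracts everything that the derivatives contain. A linear model is determined by $M_0$ and $M_1$ of the mean response. For a three-mode turbulence model, $M_0,M_1,M_2$ determine the parameters up to the sign of the nonlinearity, and no higher derivative of the mean response reveals that sign. For general nonlinear models, no bound on $m$ is given. Two further options are proposed in [1]: to add observables, and to fit $k_A$ and $k_A'$ at positive times. The second was developed in [2, 3], and the convergence theory of [2] assumes that the fitted statistics have an invertible Jacobian.

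It is natural to look for a bound on $m$ in terms of the dimension. A similar question arises in moment-based identifiability analysis of stochastic equations, where the lists of identifiable quantities may be incomplete [5]. For a single trajectory of a polynomial ordinary differential equation, a bound is known. If the degrees are fixed, a polynomial that is not identically zero along a trajectory in $\mathbb R^n$ vanishes to order at most $n^{O(n)}$ [6, 7]. We know of no earlier lower bound for response statistics beyond what follows from counting parameters.

The main goal of this paper is to show that no primitive recursive bound exists, even within the class of turbulence models considered in [1, 4]. We construct one-parameter families of dimension polynomial in $r$ for which fitting the mean response is consistent at some finite order, but not at any order $2m-1\le\mathrm{Ack}(r)$. In these families, the mean response and its first derivative vary with the parameter by at most $2^{-\mathrm{Ack}(r)}$, uniformly in time. We also determine when additional polynomial observables help in the worst case. For a nonlinearity of degree $p$, the required order is Ackermannian if the observables have degree at most $p-1$, and it equals one if degree $p$ is allowed.

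The source of the Ackermann growth is the lower bound for Petri net reachability of Czerwiński and Orlikowski [8] and Leroux [9], which we use in the form given by Lasota [10]. Our contribution is to realize a Petri net in the response of an energy-conserving diffusion. Storing counters as exponents of monomials is a standard device [12], but it does not apply directly. Energy conservation pairs every nonlinear interaction with its reverse, and multiplication by a Gaussian variable both raises and lowers the Hermite degree. We arrange the interactions so that all unwanted terms commute with rotations. They then act only on a radial factor, while the counters are stored in a spherical harmonic.

Several other ingredients are borrowed. Our models are conditionally Gaussian in the sense of [15], we analyze them with Kubo's stochastic Liouville operator [13], and the separation of radial and angular operators is the classical duality described in [14]. A finiteness argument based on Hilbert's basis theorem was previously paired with an Ackermann lower bound for polynomial automata [11].

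Section 2 recalls the models and their response statistics. Section 3 states the results and reduces them to a statement about counter graphs, which is proved in Section 4. Section 5 discusses the scope of the results. Two computations are given in the Appendices.

## 2 A Brief Overview of the Models and Their Response Statistics

For $n\ge1$ and $p\ge2$, let $\mathcal T_{n,p}$ be the class of systems
$$
dx=\big(B(x)+Lx-\Lambda x\big)\,dt+\sqrt2\,\Lambda^{1/2}\,dW_t,\qquad x\in\mathbb R^n. \tag{1}
$$
Here $L$ is skew-symmetric and $\Lambda$ is symmetric positive definite. The vector field $B$ is a polynomial whose monomials have degrees between $2$ and $p$, and
$$
x^\top B(x)=0,\qquad \operatorname{div}B=0 .
$$
For $p=2$ this is the model of [1, Section 4.1] in dimension $n$, with $x$ scaled to unit variance. The generator is
$$
\mathcal L=(B(x)+Lx-\Lambda x)\cdot\nabla+\Lambda:\nabla^2 .
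$$
The function $|x|^2$ is a Lyapunov function and the noise is nondegenerate. Hence (1) is ergodic, and its equilibrium is the standard Gaussian measure.

All processes below are stationary. For a polynomial $F$, we write $\mathbb E[F]$ and $\|F\|$ for its mean and its $L^2$ norm under the standard Gaussian measure. Matrix norms are operator norms.

Let $\mathcal P_s$ denote the real polynomials of degree at most $s$. By the fluctuation-dissipation formula, the response of $A\in\mathcal P_s$ to forcing that is constant in space is
$$
k_A(t)=\mathbb E\big[A(x(t))\,x(0)\big]\in\mathbb R^n,
$$
with one component for each forcing direction. Itô's formula gives the short-time essential statistics
$$
M_j(A)=k_A^{(j)}(0)=\mathbb E\big[(\mathcal L^jA)\,x\big]. \tag{2}
$$
Knowing $k_A$ for all $A\in\mathcal P_1$ is the same as knowing the full $n\times n$ mean response matrix. All models in $\mathcal T_{n,p}$ have the same equilibrium, so the order-$m$ method of [1] amounts to matching (2) for $j\le2m-1$.

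## 3 The number of essential statistics

### 3.1 The stabilization order

We first give a name to the order after which further derivatives add nothing.

**Definition 1.** Let $N(n,p,s)$ be the least $N$ with the following property. If two models in $\mathcal T_{n,p}$ have the same $M_j(A)$ for all $j\le N$ and $A\in\mathcal P_s$, then they have the same $M_j(A)$ for all $j\geq 0$ and $A\in\mathcal P_s$.

Thus, if fitting the observables in $\mathcal P_s$ is consistent at some order on a subfamily of $\mathcal T_{n,p}$, it is consistent as soon as $2m-1\ge N(n,p,s)$. The following observations are elementary. The second extends the way the sign of the triad is recovered in [1].

**Proposition 1.** *The number $N(n,p,s)$ is always finite. The statistics $M_1(A)$, $A\in\mathcal P_p$, determine the model, so that $N(n,p,p)=1$.*

*Proof.* By (2), each component of $M_j(A)$ is a polynomial in the coefficients of $(B,L,\Lambda)$. Consider the differences of these polynomials for two models, over all $j$ and all $A$ in a basis of $\mathcal P_s$. By Hilbert's basis theorem, the ideal that they generate is generated by finitely many of them. This proves finiteness.

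Gaussian integration by parts gives
$$
M_1(A)=-\mathbb E\big[A(x)\,(B(x)+Lx+\Lambda x)\big].
$$
A polynomial of degree at most $p$ is determined by its inner products with $\mathcal P_p$. We therefore recover $B$ and $L+\Lambda$, and then $L$ and $\Lambda$. Finally, $M_0$ is the same for all models, so $N(n,p,p)\neq0$. ∎

### 3.2 The lower bound

Put $F_1(j)=2j$, and let $F_{r+1}(j)$ be the result of applying $F_r$ to $1$ exactly $j$ times. Then $F_2(j)=2^j$, and $F_3(j)$ is a tower of $j$ twos. The Ackermann function $\mathrm{Ack}(r)=F_r(r)$ eventually exceeds every primitive recursive function.

By a *phase family* we mean a family of models $(B_\theta,L,\Lambda)\in\mathcal T_{n,p}$, $\theta\in[0,2\pi)$, with
$$
B_\theta=B^0+\cos\theta\,B^1+\sin\theta\,B^2 .
$$
We require that the coefficients of $B^0,B^1,B^2$ belong to $\{0,\pm1\}$, that $L$ and $\Lambda$ be rational, and that
$$
|B_\theta(x)|\le|x|^2+|x|^p,\qquad \|L\|\le\tfrac14,\qquad\|\Lambda-I\|\le\tfrac14 .
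$$
In particular, a phase family has neither large coefficients nor weak damping.

**Theorem 1.** *For every $p\ge2$ there is a constant $C$ such that, for all integers $r\ge2$ and $n\ge r^C$, the class $\mathcal T_{n,p}$ contains a phase family with the following properties.*

*(a) For some coordinate function $A_0$ and some finite $\ell$, the map $\theta\mapsto M_\ell(A_0;\theta)$ is injective.*

*(b) For all $A\in\mathcal P_{p-1}$ and all $j\le\mathrm{Ack}(r)$, the statistic $M_j(A;\theta)$ is independent of $\theta$.*

*(c) For all $A\in\mathcal P_{p-1}$, all $\theta,\theta'$ and all $t\ge0$,*
$$
|k_A(t;\theta)-k_A(t;\theta')|+|k_A'(t;\theta)-k_A'(t;\theta')|\le2^{-\mathrm{Ack}(r)}e^{-t/2}\|A\| .
$$

*Consequently, $N(n,p,p-1)>\mathrm{Ack}(\lfloor n^{1/C}\rfloor)$ for all $n\ge2^C$.*

For $p=2$ the theorem concerns the mean response of the quadratic models in [1]. For $p=3$ it concerns the mean and the full covariance response together. Part (c) covers the positive-time fitting strategy of [1] for every choice of times. After integration in $t$, it also covers the Green–Kubo statistic $\int_0^\infty k_A(t)\,dt$.

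### 3.3 Reduction to counter graphs

A *counter graph* is a finite directed graph, with loops and parallel edges allowed, together with an initial vertex, a final vertex and $d$ counters. Each edge increases one counter by one, decreases one counter by one, or is neutral. This is the usual presentation of a Petri net as a counter program without zero tests.

A *run* is a path from the initial to the final vertex along which the counters, started at zero, remain nonnegative. Paths may repeat vertices and edges. A run is *accepting* if all counters are zero at its end. We write $\tau$ for the length of a shortest accepting run, and put $\tau=\infty$ if there is none. We use two known results.

**(F1)** ([10, Theorem 8 and Claim 7].) From $r$ one can compute, in time polynomial in $r$, a counter graph with four distinguished counters $\mathsf b,\mathsf c,\mathsf d,\mathsf z$ and the following property. The final counter values of the runs that end with $\mathsf z=0$ are exactly those with $\mathsf b=4\,\mathrm{Ack}(r)$, $\mathsf c>0$, $\mathsf d=\mathsf b\mathsf c$, and all other counters zero.

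**(F2)** ([8, 9]; see also [10].) Deciding whether a counter graph has an accepting run is Ackermann-hard. In particular, it cannot be done in primitive recursive time.

The link between counter graphs and response statistics is the next theorem.

**Theorem 2.** *Fix $p\ge2$. From a counter graph one can compute, in polynomial time, a phase family with the following properties. If $\tau<\infty$, statements (a)–(c) of Theorem 1 hold with $\tau$ in place of $\mathrm{Ack}(r)$. If $\tau=\infty$, then $k_A(t;\theta)$ is independent of $\theta$ for all $t\ge0$ and all $A\in\mathcal P_{p-1}$.*

*Proof of Theorem 1.* Take the graph in (F1). Join its final vertex by a neutral edge to a new final vertex, which carries three loops that decrease $\mathsf b$, $\mathsf c$ and $\mathsf d$. The resulting graph satisfies $4\,\mathrm{Ack}(r)\le\tau<\infty$. Theorem 2 gives the required family in some dimension at most $r^C$.

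To reach dimension $n$, append independent standard Ornstein–Uhlenbeck coordinates. The response to forcing in the new directions does not depend on $\theta$. In the old directions, the response of $A$ equals that of its average over the new coordinates, and averaging increases neither degree nor norm. Hence (a)–(c) persist. The last assertion follows from (a) and (b). ∎

Combining Theorem 2 with (F2) gives a second consequence.

**Corollary 1.** *Fix $p\ge2$. It is Ackermann-hard to decide, given a phase family, whether the responses $k_A$, $A\in\mathcal P_{p-1}$, determine $\theta$. The same holds for deciding whether the statistics $M_j(A)$, $j\ge0$, $A\in\mathcal P_{p-1}$, determine $\theta$.*

## 4 Turbulence models that simulate counter graphs

This section proves Theorem 2. We first replace every non-neutral edge by a chain of $p-1$ edges with the same effect. Accepting runs of the new graph correspond to those of the old one and are no shorter. In addition, every counter is now a multiple of $p-1$ at the end of every run. We keep the symbol $\tau$ for the original graph.

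### 4.1 The model

The state is $x=(y,q)$. The *driver* $y=(g,c)\in\mathbb R^{p-1}\times\mathbb R^{2d+2}$ will be a standard Ornstein–Uhlenbeck process. With $\mathrm i=\sqrt{-1}$, put
$$
\chi=g_1\cdots g_{p-1},\qquad z_a=c_{2a+1}+\mathrm i\,c_{2a+2}=w_a^\top c,\qquad 0\le a\le d,
$$
where the last equality defines $w_a\in\mathbb C^{2d+2}$. For $a\ge1$, the exponent of $z_a$ will store counter $a$. The exponent of $z_0$ will serve as a reservoir.

From now on, $\nabla$ and $\Delta$ act on $c$ only. Note that $w_a^\top\nabla=2\partial_{\bar z_a}$ and $\bar w_a^\top\nabla=2\partial_{z_a}$. Define
$$
X_{ab}=\tfrac12\big(w_a\bar w_b^\top-\bar w_bw_a^\top\big),\qquad X_+=w_0w_0^\top,\qquad X_-=\bar w_0\bar w_0^\top .
$$
Then $X_{ab}^\top=-X_{ab}$, and
$$
D_{ab}:=c^\top X_{ab}\nabla=z_a\partial_{z_b}-\bar z_b\partial_{\bar z_a}. \tag{3}
$$

**The labelled graph.** Label an edge by $X_{a0}$ if it increases counter $a$, by $X_{0a}$ if it decreases counter $a$, and by $X_{00}$ if it is neutral. Add two vertices $v_+$ and $v_-$, with one loop each, labelled $X_+$ and $X_-$ respectively. Add an edge from $v_+$ to the initial vertex and an edge from the final vertex to $v_-$, both labelled $X_{00}$.

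**The coordinates.** The vector $q$ is complex. It has one coordinate for each vertex and two further coordinates $q_\alpha,q_\omega$. For each edge it also has a first and a second *star*. A star consists of a hub $h\in\mathbb C$ and a rim $\rho\in\mathbb C^{2d+2}$. We denote coordinate vectors by $e_\alpha,e_\omega,e_v$.

**The nonlinear coupling.** Let $J_\theta(y)=J^c(c)+\chi J^g_\theta$. The matrix $J^c$ acts on every star by
$$
(h,\rho)\mapsto(c^\top\rho,\,-hc)
$$
and is zero elsewhere. The matrix $J^g_\theta$ acts by
$$
e_\alpha\mapsto e^{\mathrm i\theta}e_{v_+},\qquad e_{v_+}\mapsto-e^{-\mathrm i\theta}e_\alpha,\qquad e_{v_-}\mapsto e_\omega,\qquad e_\omega\mapsto-e_{v_-}
$$
and is zero elsewhere. Both matrices are skew-Hermitian.

**The linear coupling.** An edge from $v$ to $v'$ with label $X$ contributes three blocks to a constant matrix $T$:

1. the coordinate of $v$ is sent to the hub of the first star, with coefficient $1$;
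2. the rim of the first star is sent to the rim of the second star, by the matrix $-X$;
3. the hub of the second star is sent to the coordinate of $v'$, with coefficient $1$.

All other entries of $T$ are zero. Choose a rational $\epsilon>0$ with $\epsilon\|T\|\le1/4$, and set $\Lambda_q=I-\frac\epsilon2(T+T^*)$. The model is
$$
\begin{aligned}
dy&=-y\,dt+\sqrt2\,dW_t',\\
dq&=\big(J_\theta(y)+\epsilon T-I\big)q\,dt+\sqrt2\,\Lambda_q^{1/2}\,dW_t''.
\end{aligned} \tag{4}
$$
Here $q$ is regarded as a real vector of twice the dimension, so that Hermitian adjoints become transposes. The processes $W',W''$ are independent standard real Wiener processes.

The system (4) has the form (1), with
$$
B_\theta(x)=(0,J_\theta(y)q),\qquad L=0\oplus\tfrac\epsilon2(T-T^*),\qquad\Lambda=I\oplus\Lambda_q .
$$
Since $J_\theta(y)$ is skew and does not depend on $q$, the field $B_\theta$ conserves energy and is divergence-free. Also $\|J_\theta(y)\|\le\max(|c|,|\chi|)$. Thus (4) is a phase family, and it can be written down in polynomial time.

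The parameter acts by rotating the observed coordinate $q_\alpha$, just as the sign of the triad in [1] acts by the reflection $x\mapsto-x$. It enters the drift at order one. For the degree-$p$ observable $A=\chi\operatorname{Re}q_{v_+}$, two components of $M_1(A)$ are $\cos\theta$ and $-\sin\theta$.

### 4.2 Reduction to a scalar response function

Let $U$ solve
$$
U'(t)=U(t)\big(J_0(y(t))+\epsilon T\big),\qquad U(0)=I .
$$
Since $J_0$ is skew-Hermitian, $\|U(t)\|\le e^{\epsilon\|T\|t}$. For a complex polynomial $P(y)$, define
$$
\kappa_P(t)=\mathbb E\big[P(y(0))\,U_{\omega\alpha}(t)\big].
$$
Let $\mathcal N=\mathcal N_g+\mathcal N_c$ be the generator of $y$, where $\mathcal N_c=\Delta-c^\top\nabla$. On vector-valued polynomials in $y$, put $\mathcal H=\mathcal N+J_0+\epsilon T$. Repeated use of Itô's formula gives
$$
\kappa_P^{(j)}(t)=\mathbb E\big[P(y(0))\,e_\omega^\top U(t)\,(\mathcal H^je_\alpha)(y(t))\big]. \tag{5}
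$$
The stochastic integrals have mean zero, because $U$ is bounded on finite time intervals and $y$ has moments of all orders.

**Lemma 1.** *Let $A\in\mathcal P_{p-1}$, and put $P(y)=\mathbb E_q[A(y,q)\bar q_\omega]$, where only $q$ is averaged. Then $\deg P\le p-2$ and $\|P\|\le\|A\|$. For all $j\ge0$ and $t\ge0$,*
$$
\big|k_A^{(j)}(t;\theta)-k_A^{(j)}(t;\theta')\big|=\big|e^{\mathrm i\theta}-e^{\mathrm i\theta'}\big|\,\Big|\frac{d^j}{dt^j}\big(e^{-t}\kappa_P(t)\big)\Big| . \tag{6}
$$

*Proof.* Put $\phi(y)=\mathbb E_q[A(y,q)\bar q]$, so that $P=\phi_\omega$. Only monomials of $A$ that involve $q$ contribute, so $\deg\phi\le p-2$. Bessel's inequality for $\operatorname{Re}q_\omega$ and $\operatorname{Im}q_\omega$ gives $\|P\|\le\|A\|$.

Condition on the path of $y$. Then $q$ is a centered Gaussian process. Its covariance at each time is $I$, since the symmetric part of its drift matrix is $-\Lambda_q$. In particular, $\mathbb E[A(x(t))\,y(0)]$ does not depend on $\theta$.

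The conditional covariance of $q(t)$ with $q(0)$ is $e^{-t}\Phi^\theta(t)$, where
$$
\frac d{dt}\Phi^\theta=\big(J_\theta(y(t))+\epsilon T\big)\Phi^\theta,\qquad\Phi^\theta(0)=I .
$$
Gaussian regression of $q(0)$ on $q(t)$ shows that the response to forcing of $q$ in a direction $f$ equals
$$
e^{-t}\operatorname{Re}\mathbb E\big[\phi(y(t))^\top\Phi^\theta(t)f\big]. \tag{7}
$$

The rows and columns $\alpha,\omega$ of $T$ vanish. Hence $\Phi^\theta=Q^{-1}\Phi^0Q$, where $Q$ multiplies $q_\alpha$ by $e^{\mathrm i\theta}$ and fixes the other coordinates. Only the entries $\Phi^\theta_{\beta\alpha}$ and $\Phi^\theta_{\alpha\beta}$ with $\beta\ne\alpha$ can depend on $\theta$.

Suppose that $\beta\notin\{\alpha,\omega\}$. Changing the sign of the path of one component of $g$ conjugates $\Phi^\theta$ by the matrix that changes the signs of $q_\alpha$ and $q_\omega$. Both entries therefore change sign. Every monomial of $\phi$ omits at least one of the $p-1$ components of $g$. So these entries contribute nothing to (7).

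The coordinates of $\omega$, of $v_-$, and of the two stars on the loop at $v_-$ span a subspace that is invariant under $J_\theta$ and $T$. Hence $\Phi^\theta_{\alpha\omega}=0$.

The only remaining entry is $\Phi^\theta_{\omega\alpha}=e^{\mathrm i\theta}\Phi^0_{\omega\alpha}$. Reversing the path of $y$ on $[0,t]$ preserves its law and turns $\Phi^0(t)$ into $U(t)$. The part of (7) that depends on $\theta$ is therefore
$$
e^{-t}\operatorname{Re}\big(e^{\mathrm i\theta}\kappa_P(t)f_\alpha\big).
$$
Taking $f=e_\alpha$ and $f=\mathrm ie_\alpha$ gives (6). ∎

### 4.3 The paths that contribute

Let $\mathcal S$ be the algebra of operators on $\mathbb C[g,c]$ generated by $\Delta$, $c^\top\nabla$, multiplication by $|c|^2$, and all linear operators that act on the variables $g$ alone. It contains $\mathcal N_c$, $\mathcal N_g$ and multiplication by $\chi$.

Let $\mathcal A$ be the algebra of operator matrices generated by $J^c$, $J^g_0$ and $\mathcal S$, where $\mathcal S$ acts on each component. Every $R\in\mathcal A$ is block diagonal. Its blocks are the stars, the pairs $\{\alpha,v_+\}$ and $\{v_-,\omega\}$, and the remaining single vertices. Outside the stars, its entries lie in $\mathcal S$. All stars carry the same block. We write $R_{\rho h}$ for its hub-to-rim column and $R_{h\rho}$ for its rim-to-hub row.

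For $\nu\in\mathbb Z_{\geq0}^{d+1}$, define
$$
V_\nu=z_0^{\nu_0}\cdots z_d^{\nu_d}\;\mathbb C\big[|c|^2,g\big].
$$
Let $\delta_0,\dots,\delta_d$ be the unit vectors of $\mathbb Z^{d+1}$. The *charge* of a monomial $z^\mu\bar z^{\mu'}g^\beta$ is $\mu-\mu'$. All elements of $V_\nu$ have charge $\nu$. A monomial of nonzero charge has Gaussian mean zero.

The next lemma says that an edge acts exactly on the counters, however often the hubs and rims interact.

**Lemma 2.** *Every element of $\mathcal S$ preserves charge and maps each $V_\nu$ into itself. Let $R,R'\in\mathcal A$ and $\Gamma=-R'_{h\rho}XR_{\rho h}$.*

*(i) If $X=X_{ab}$, then $\Gamma V_\nu=0$ when $\nu_b=0$, and $\Gamma V_\nu\subset V_{\nu+\delta_a-\delta_b}$ when $\nu_b>0$.*

*(ii) If $X=X_+$, then $\Gamma V_\nu\subset V_{\nu+2\delta_0}$.*

*(iii) If $X=X_-$, then $\Gamma$ lowers charge by $2\delta_0$.*

*Proof.* The generators of $\mathcal S$ commute with rotations of $c$, so they preserve charge. They preserve $V_\nu$ because $z^\nu$ is harmonic and homogeneous. The only case that needs a computation is
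$$
\Delta\big(z^\nu F(|c|^2)\big)=4z^\nu\big(|c|^2F''+(d+1+|\nu|)F'\big).
$$

The commutators
$$
[\Delta,c]=2\nabla,\qquad[|c|^2,\nabla]=-2c,\qquad[c^\top\nabla,c]=c,\qquad[c^\top\nabla,\nabla]=-\nabla
$$
show that the space of operator columns
$$
\mathcal V=c\,\mathcal S+\nabla\mathcal S=\mathcal S\,c+\mathcal S\,\nabla
$$
is stable under multiplication by $\mathcal S$ on either side. For $\xi\in\mathcal V$, both $c^\top\xi$ and $\xi^\top c$ lie in $\mathcal S$.

It follows that a column with hub entry in $\mathcal S$ and rim entry in $\mathcal V$ keeps this form when multiplied on the left by a generator of $\mathcal A$. The same holds for rows multiplied on the right. By induction, $R_{\rho h}\in\mathcal V$, and $R'_{h\rho}$ is an element of $\mathcal V$ written as a row. Thus
$$
\Gamma=-(S_1c^\top+S_2\nabla^\top)\,X\,(c\,S_3+\nabla S_4),\qquad S_1,\dots,S_4\in\mathcal S. \tag{8}
$$

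For $X=X_{ab}$, skew-symmetry gives $c^\top Xc=\nabla^\top X\nabla=0$ and $\nabla^\top Xc=-D_{ab}$. The operator $D_{ab}$ is a complex combination of infinitesimal rotations, so it commutes with $\mathcal S$. Therefore
$$
\Gamma=(S_2S_3-S_1S_4)\,D_{ab}.
$$
By (3), $D_{ab}(z^\nu F)=\nu_b\,z^{\nu+\delta_a-\delta_b}F$ for every $F\in\mathbb C[|c|^2,g]$. This proves (i).

For $X=X_+$, formula (8) becomes
$$
\Gamma=-(S_1z_0+2S_2\partial_{\bar z_0})(z_0S_3+2\partial_{\bar z_0}S_4).
$$
Since $\partial_{\bar z_0}|c|^2=z_0$, both $z_0$ and $\partial_{\bar z_0}$ map $V_\nu$ into $V_{\nu+\delta_0}$. This proves (ii). For $X=X_-$, the same formula holds with $\bar z_0$ and $\partial_{z_0}$, and each of these lowers charge by $\delta_0$. ∎

We now multiply out products of elements of $\mathcal A$ and copies of $T$. The matrix $T$ leaves a vertex only for the hub of a first star. It leaves a first star only through its rim, and a second star only through its hub. Hence, for $R_0,\dots,R_k\in\mathcal A$,
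$$
e_\omega^\top R_kTR_{k-1}\cdots TR_0\,e_\alpha=\sum_{\pi:\ 3|\pi|=k}\Psi_\pi . \tag{9}
$$
The sum runs over paths $\pi$ from $v_+$ to $v_-$, and $|\pi|$ is the number of edges. If $\pi$ has $l$ edges, intermediate vertices $v_1,\dots,v_{l-1}$ and labels $X^{(1)},\dots,X^{(l)}$, then
$$
\begin{gathered}
\Psi_\pi=(R_{3l})_{\omega v_-}\,\Gamma_l\,(R_{3l-3})_{v_{l-1}v_{l-1}}\cdots(R_3)_{v_1v_1}\,\Gamma_1\,(R_0)_{v_+\alpha}\,1,\\
\Gamma_j=-(R_{3j-1})_{h\rho}\,X^{(j)}\,(R_{3j-2})_{\rho h}.
\end{gathered} \tag{10}
$$

Such a path makes $\lambda_+$ loops at $v_+$ and moves to the initial vertex. It then follows a path $\gamma$ to the final vertex, moves to $v_-$, and makes $\lambda_-$ loops there. We attach a vector $\nu$ to the path. It equals $2\lambda_+\delta_0$ after the loops at $v_+$, and each edge labelled $X_{ab}$ changes it by $\delta_a-\delta_b$.

We call $\pi$ *admissible* if $\nu_b>0$ before every edge labelled $X_{ab}$, and $\nu_1=\dots=\nu_d=0$ on arrival at $v_-$. In that case $\gamma$ is an accepting run, so $|\pi|\ge\tau+2$. Moreover, $\nu=2\lambda_+\delta_0$ on arrival, because the sum of the entries of $\nu$ is conserved. We set
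$$
K=3\tau+6 .
$$

**Lemma 3.** *Let $P(y)$ be a complex polynomial of degree at most $p-2$. Then $\mathbb E[P\,\Psi_\pi]=0$ unless $\pi$ is admissible. In particular,*
$$
\mathbb E\big[P\,e_\omega^\top R_kTR_{k-1}\cdots TR_0\,e_\alpha\big]=0\qquad\text{for }k<K. \tag{11}
$$
*In addition, $\mathbb E[\Psi_\pi]=0$ unless $\lambda_+=\lambda_-$.*

*Proof.* Apply the factors in (10) from right to left, starting with $1\in V_0$, and use Lemma 2. If an edge labelled $X_{ab}$ is met with $\nu_b=0$, then $\Psi_\pi=0$. Otherwise the polynomial obtained on arrival at $v_-$ lies in $V_\nu$, and $\Psi_\pi$ has charge $\nu-2\lambda_-\delta_0$.

If $\mathbb E[P\,\Psi_\pi]\ne0$, then $P$ contains a monomial of the opposite charge. Hence $0\le\nu_a\le p-2$ for $a\ge1$. Each of these numbers is a multiple of $p-1$, so all of them vanish and $\pi$ is admissible. If $P=1$, the charge $2(\lambda_+-\lambda_-)\delta_0$ must vanish as well. ∎

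### 4.4 Proof of Theorem 2

**The low-order statistics.** By (5),
$$
\kappa_P^{(j)}(0)=\mathbb E\big[P\,e_\omega^\top\mathcal H^je_\alpha\big].
$$
Since $\mathcal N+J_0\in\mathcal A$, the right side is a linear combination of expressions of the form (11) with $k\le j$. It therefore vanishes for $j<K$. Part (b) follows from Lemma 1.

**Identifiability.** Suppose that $\tau<\infty$. Take $A_0=\operatorname{Re}q_\omega$, for which $P=1$. Let $u$ be a formal variable, and put
$$
R=\big(1-u(\mathcal N+J_0)\big)^{-1}\in\mathcal A[[u]].
$$
Then $(1-u\mathcal H)^{-1}=\sum_kR\,(u\epsilon TR)^k$. Formula (9) and Lemma 3 extend to power series by multilinearity. Taking every $R_j$ equal to $R$ gives
$$
\sum_{j\ge0}\kappa_1^{(j)}(0)\,u^j=\sum_{\substack{\pi\text{ admissible}\\ \lambda_+=\lambda_-}}(u\epsilon)^{3|\pi|}\,\mathbb E[\Psi_\pi]. \tag{12}
$$

The sum is not empty. Indeed, we can take an accepting run $\gamma$ and choose $\lambda_+=\lambda_-$ with $2\lambda_+>|\gamma|$, so that the reservoir never empties.

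Appendix A shows that each summand in (12) is a nonzero series whose lowest coefficient is positive. Only finitely many paths contribute to each power of $u$. The whole series is therefore nonzero. If $u^\ell$ is its lowest power, then
$$
\frac{d^\ell}{dt^\ell}\big(e^{-t}\kappa_1(t)\big)\Big|_{t=0}=\kappa_1^{(\ell)}(0)>0,
$$
and (6) proves part (a).

**Positive times.** Expand $U(t)=\sum_k\epsilon^kU_k(t)$ by Duhamel's formula. The propagators of $J_0(y(t))$ are unitary, so
$$
\|U_k(t)\|\le\frac{(t\|T\|)^k}{k!}.
$$
Put $\kappa_{P,k}(t)=\mathbb E[P(y(0))\,U_k(t)_{\omega\alpha}]$. Appendix B deduces from (11) that $\kappa_{P,k}\equiv0$ for $k<K$. If $\tau=\infty$, this gives $\kappa_P\equiv0$, and the last assertion of Theorem 2 follows from Lemma 1.

Now let $\tau<\infty$. Formula (5) holds for every real $\epsilon$, and $\mathcal He_\alpha=\chi e_{v_+}$ does not involve $\epsilon$. We integrate the case $j=1$ in time and compare powers of $\epsilon$, which gives
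$$
\kappa_{P,k}'(t)=\mathbb E\big[P(y(0))\,U_k(t)_{\omega v_+}\,\chi(g(t))\big].
$$
Since $\|\chi\|=1$ and $\epsilon\|T\|\le1/4$, the Cauchy–Schwarz inequality yields
$$
\max\big(|\kappa_P(t)|,|\kappa_P'(t)|\big)\le\|P\|\sum_{k\ge K}\frac{(t/4)^k}{k!}\le2^{-K}e^{t/2}\|P\| .
$$
By Lemma 1, the left side of (c) is at most
$$
6\cdot2^{-K}e^{-t/2}\|A\|\le2^{-\tau}e^{-t/2}\|A\| .
$$
This completes the proof. ∎

## 5 Concluding discussion

The consistency results of [1] for linear and triad models use at most two derivatives of the response. We have shown that, for general quadratic turbulence models observed through their mean response, no primitive recursive function of the dimension can replace this number. The obstruction occurs with one unknown parameter, full observation of the state, a known equilibrium and uniformly elliptic noise. It is not removed by fitting the response and its first derivative at positive times, unless the data have Ackermannian precision.

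Of the two remedies proposed in [1], adding observables is the one that survives in the worst case, and its threshold is exact:
$$
N(n,p,p)=1,\qquad \mathrm{Ack}\big(\lfloor n^{1/C}\rfloor\big)<N(n,p,p-1)<\infty\qquad(n\ge2^C).
$$

These results concern specially constructed families, and we make no claim about typical models. They assume forcing that is constant in space. They also concern the identification of parameters and not the approximation of the response, since the fitted responses of our models are extremely close to one another.

Two questions remain open. First, the proof of Proposition 1 is not effective, and we do not know whether $N(n,2,1)$ has any computable upper bound. Second, our construction uses a non-normal linear part to orient the edges of the graph. We do not know the growth of the stabilization order under the restriction $L=0$, $\Lambda=I$.

## Appendix A: The computation of the leading coefficient

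Let $R=(1-u(\mathcal N+J_0))^{-1}$. Outside the stars,
$$
R_{v_+\alpha}=u\chi+O(u^2),\qquad R_{\omega v_-}=u\chi+O(u^2),\qquad R_{vv}=1+O(u).
$$
On a star,
$$
\begin{aligned}
R_{\rho h}&=-uc-u^2(\mathcal Nc+c\,\mathcal N)+O(u^3),\\
R_{h\rho}&=uc^\top+u^2(\mathcal Nc^\top+c^\top\mathcal N)+O(u^3),
\end{aligned}
$$
where products denote compositions of operators. An edge with label $X$ therefore contributes
$$
\Gamma=u^2c^\top Xc+u^3\big(\mathcal N\,c^\top Xc+2c^\top X\mathcal Nc+c^\top Xc\,\mathcal N\big)+O(u^4).
$$

For the loops at $v_+$ and $v_-$, this is $u^2z_0^2+O(u^3)$ and $u^2\bar z_0^2+O(u^3)$ respectively. For $X=X_{ab}$ we use $c^\top Xc=0$ and $\mathcal Nc=c(\mathcal N-1)+2\nabla$, and obtain
$$
\Gamma=4u^3D_{ab}+O(u^4).
$$

Let $\pi$ be admissible with $\lambda_+=\lambda_-=\lambda$. It has $s=|\gamma|+2$ edges with labels of the form $X_{ab}$. Multiplying the leading terms in (10) gives
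$$
\mathbb E[\Psi_\pi]=4^s\Big(\prod\nu_b\Big)\,\mathbb E\big[\chi^2|z_0|^{4\lambda}\big]\,u^{2+4\lambda+3s}+O\big(u^{3+4\lambda+3s}\big).
$$
The product runs over those $s$ edges, and $\nu_b$ is evaluated just before the edge. Admissibility makes every factor positive.

## Appendix B: The computation of the low-order Duhamel terms

We show that $\kappa_{P,k}(t)=0$ for all $t\ge0$, provided that $k<K$ and $\deg P\le p-2$.

Condition on the path of $g$, which is independent of $c$. Then $\chi(g(s))$ is a given continuous function of $s$, and $\tilde P(c)=P(g(0),c)$ is a polynomial of degree at most $p-2$.

Expand $U_k(t)$ into time-ordered integrals of products $Z_1(c(s_1))\cdots Z_l(c(s_l))$, where $0<s_1<\dots<s_l<t$. Each factor is $J^c$, a scalar multiple of $J_0^g$, or $T$, and exactly $k$ factors equal $T$. The series is dominated by
$$
\exp\int_0^t\big(|c(s)|+|\chi(g(s))|+\|T\|\big)\,ds .
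$$
By Jensen's inequality and the Gaussian tails of $c$, this bound has conditional moments of all orders. We may therefore take the expectation over $c$ term by term.

By the Markov property,
$$
\begin{aligned}
&\mathbb E\big[\tilde P(c(0))\,e_\omega^\top Z_1(c(s_1))\cdots Z_l(c(s_l))\,e_\alpha\big]\\
&\qquad=\mathbb E\big[\tilde P\,e_\omega^\top e^{s_1\mathcal N_c}Z_1\,e^{(s_2-s_1)\mathcal N_c}Z_2\cdots e^{(s_l-s_{l-1})\mathcal N_c}Z_l\,e_\alpha\big].
\end{aligned}
$$
Every exponential on the right acts on polynomials in $c$ of degree at most $l$. This space is finite-dimensional and invariant under $\mathcal N_c$. Each exponential can thus be replaced by a polynomial in $\mathcal N_c$, which belongs to $\mathcal S$.

The right side then has the form (11), and it vanishes. Averaging over $g$, which is allowed because $U_k(t)$ is bounded, gives $\kappa_{P,k}(t)=0$.
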